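# ON LOCALIZING GLOBAL PARETO SOLUTIONS IN AN UNKNOWN CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex set which localizes the maximum of a scalarized multicriteria problem can be exploited without being known. Let $f$ be 1-Lipschitz on a convex body in $\mathbb R^n$ lying between the centred balls of radii $r$ and $1$. Suppose that from every point $y$ it increases towards some point of a compact convex subset $V$ at a rate at least $\max f-f(y)$. We show that a random walk which sees only the values of $f$ finds a global $2\varepsilon$-maximum, with probability at least $3/4$, in time polynomial in $n$, $1/r$, $1/\varepsilon$ and a bound on the $\varepsilon/4$-covering number of $V$. In general a power of this number is necessary. Now let $f$ be the maximum of $N$ continuous concave functions with values in $[0,1]$, which cannot be evaluated separately. Then time polynomial in $n$, $N$ and $\log(1/(r\varepsilon))$ suffices to find a point at which every active function is within $\varepsilon$ of its global maximum. For uniformly monotone scalarizations both results give approximate global weak Pareto solutions.

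2020 *Mathematics Subject Classification*: 90C29, 90C26, 90C56, 68Q25.

*Key words and phrases*: weak Pareto maxima, localization, Dini derivatives, piecewise concave functions, random walks, oracle complexity.

## 1. Introduction

The purpose of this paper is to show that a global Pareto solution localized by a convex set $V$ can be computed when $V$ is not given. Drwalewska and Gajek (see [7]) considered an upper semicontinuous scalarization $f=\varphi\circ g$ of a vector-valued function $g$. For a closed domain their theorem says that $f$ attains its maximum in a sequentially compact convex set $V$ if every point outside $V$ can be moved towards some point of $V$ without loss. When $V$ is known, the problem thus reduces to a search through $V$. We prove that, under a quantitative first-order form of this condition, not knowing $V$ costs only polynomially more than such a search.

To our knowledge, the earlier polynomial bounds of this kind for nonsmooth functions require one target, common to all points. This is so for concave functions (see [5], [10]), for the star-convex functions of Lee and Valiant [13], and for quasar-convex functions (see [1], and [11] for the smooth case). Such a target survives every cutting plane, and the inequalities pointing to it can be averaged. Both properties fail for two targets. For instance, if $f(y)=-\min\{|y-z|,|y+z|\}$, then a cut may remove either maximizer, and every symmetric smoothing of $f$ is stationary at the origin. At the other extreme, when all directions are allowed, Kornowski and Shamir [12] showed that even approaching an approximately stationary point of a Lipschitz function takes exponentially many evaluations. Our results concern the range between these two cases.

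The following notation is used throughout. Let $B$ be the Euclidean unit ball of $\mathbb R^n$, and let $\Omega$ be a compact convex set with $rB\subseteq\Omega\subseteq B$, where $r>0$. For $f:\Omega\to\mathbb R$ and $y,v\in\Omega$ put

$$D^+f(y;v-y)=\limsup_{t\downarrow0}\frac{f(y+t(v-y))-f(y)}{t}.$$

The letter $V$ stands for a nonempty compact convex subset of $\Omega$. By $N(V,\varepsilon)$ we denote the least number of closed balls of radius $\varepsilon$, centred in $V$, which cover $V$. The localization condition at a point $y$ is

$$\exists v\in V:\quad D^+f(y;v-y)\ge\varepsilon. \tag{1}$$

It holds outside the set of $\varepsilon$-maxima of $f$ whenever

$$\forall y\in\Omega\ \exists v\in V:\quad D^+f(y;v-y)\ge\max_\Omega f-f(y). \tag{2}$$

Some strengthening of the condition of [7] is unavoidable here. That condition permits a jump straight to $v$, and so it holds whenever $V$ contains a maximizer.

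Let $Z$ be a locally convex space, $K\subset Z$ a closed convex cone with interior $K^0$, and $k_0\in K^0$. We say that $g:\Omega\to Z$ has a *weak P-maximum up to $\varepsilon$* at $x$ if $g(y)-g(x)-\varepsilon k_0\notin K^0$ for all $y\in\Omega$. We call $\varphi:Z\to\mathbb R$ *uniformly monotone* if $\varphi(z+sk_0+k)\ge\varphi(z)+s$ for all $z\in Z$, $s\ge0$ and $k\in K$. For such $\varphi$, every $\varepsilon$-maximum of $\varphi\circ g$ is a weak P-maximum of $g$ up to $\varepsilon$, because $K^0$ is open.

The first main result is Theorem 3.1. It implies that a 1-Lipschitz function satisfying (2) can be globally maximized to accuracy $2\varepsilon$, by a randomized method, in time polynomial in $n$, $1/r$, $1/\varepsilon$ and a given bound on $N(V,\varepsilon/4)$. If $\dim V\le k$, the time is $(2n/(r\varepsilon))^{O(1)}(2/\varepsilon)^{O(k)}$. Neither concavity nor smoothness is assumed. The covering number cannot be removed from the bound, and the Lipschitz assumption cannot be replaced by continuity, even when $V$ is a segment (Examples 3.7 and 3.8).

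The second main result, Theorem 3.5, concerns $f=\max_{j\le N}f_j$, where the $f_j:\Omega\to[0,1]$ are continuous and concave and only $f$ is observed. The unknown set $V$ is then spanned by maximizers of the $f_j$. A point which maximizes all its active functions up to $\varepsilon$ is found in time polynomial in $n$, $N$ and $\log(1/(r\varepsilon))$. For $N=1$ this is the classical theorem on convex programming from function values. The result covers $K$-concave $g$ with nonconcave scalarizations of maximum type (Corollary 3.6).

Both methods use only the step $y\mapsto tv+(1-t)y$ of [7] and its inverse. As a Metropolis proposal, this is a version of the stretch move of Goodman and Weare [9]. The idea of drawing conclusions from small entropy dissipation, without any mixing estimate, comes from [3] and [14]. Our main tool, Lemma 2.7, transfers approximate invariance from the centres which the walk uses to centres which it does not know. The degrees of the resulting polynomials are large, and we make no attempt to reduce them.

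We do not know whether logarithmic dependence on $\varepsilon$ is possible when the $f_j$ are only Lipschitz and star-concave.

## 2. Preliminary notions and results

This section collects facts about homotheties and about the random walk which they generate. The symbols $c_1,c_2,\dots$ denote absolute constants.

**Definition 2.1.** A *method* is a randomized algorithm on real numbers which has access to the problem only through membership tests and values of $f$ on $\Omega$. Its *cost* is the number of these queries, arithmetic operations, evaluations of elementary functions and draws of uniform random numbers.

**Theorem 2.2** (Pinsker's inequality, see [15, Lemma 2.5]). *If $p$ and $p'$ are probability densities with respect to a measure $\Pi$, then*

$$\Big(\int|p-p'|\,d\Pi\Big)^2\le2\int p\log(p/p')\,d\Pi.$$

For $v\in\mathbb R^n$ and $s\in\mathbb R$ define

$$T_{v,s}y=e^{-s}y+(1-e^{-s})v.$$

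This map has Jacobian $e^{-ns}$. For $s\ge0$ it sends every convex set containing $v$ into itself, and $|T_{v,s}y-y|\le2s$ if $v,y\in B$.

**Lemma 2.3.** (i) *If $s,s'\ge0$ and $s+s'>0$, then $T_{b,s}T_{v,s'}=T_{u,s+s'}$, where $u=b+\theta(v-b)$ and $0\le\theta\le s'/(s+s')$.*

(ii) *If $u\in\operatorname{conv}\{a_1,\dots,a_m\}$ and $s\ge0$, then $T_{u,s}=T_{a_1,s_1}\cdots T_{a_m,s_m}$ for some $s_i\ge0$ with sum $s$.*

Proof. In (i), direct computation gives $\theta=\int_s^{s+s'}e^{-t}dt\big/\int_0^{s+s'}e^{-t}dt$, and the integrand is decreasing. In (ii), write $u=\sum\lambda_ia_i$ as a convex combination. Choose $0=t_0\le\dots\le t_m=s$ with $e^{-t_{i-1}}-e^{-t_i}=\lambda_i(1-e^{-s})$, and put $s_i=t_i-t_{i-1}$. ∎

The next lemma is a quantitative, finite-dimensional form of the localization theorem of [7]. It is also close to the multidirectional mean value inequality of [6].

**Lemma 2.4.** *Let $f$ be continuous, $y\in\Omega$ and $s,\varepsilon>0$. If* (1) *holds at all points $T_{v,t}y$ with $v\in V$ and $0\le t\le s$, then $f(T_{v,s}y)\ge f(y)+\varepsilon s$ for some $v\in V$.*

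Proof. Fix $\varepsilon'\in(0,\varepsilon)$. By compactness there is a largest $t\in[0,s]$ such that some $x=T_{v,t}y$, $v\in V$, satisfies $f(x)\ge f(y)+\varepsilon't$. By (1) there are $v'\in V$ and arbitrarily small $t'>0$ with $f(T_{v',t'}x)\ge f(x)+\varepsilon't'$. By Lemma 2.3(i), $T_{v',t'}x=T_{v'',t+t'}y$ with $v''\in V$. Hence $t=s$. Now let $\varepsilon'\to\varepsilon$ and use compactness again. ∎

Let $S\subseteq B$ be a compact set. Let $\pi$ be a probability measure with Lebesgue density $w$, positive on $S$ and zero elsewhere. For a probability measure $\mu=\rho\pi$ with bounded Borel $\rho$ put

$$H(\mu)=\int\rho\log\rho\,d\pi,\qquad\text{so that}\qquad 0\le H(\mu)\le\log\sup\rho.$$

**Definition 2.5** (cf. [9]). Let $C$ be a nonempty finite set of *centres* and $\sigma>0$. The kernel $Q_C$ acts on $y\in S$ as follows. Choose $a\in C$ and $s\in[-\sigma,\sigma]$ uniformly. Move to $T_{a,s}y$ with probability

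$$\min\{1,\ e^{-ns}w(T_{a,s}y)/w(y)\},$$

and otherwise stay at $y$. Put $P_C=(I+Q_C)/2$.

The substitution $y'=T_{a,s}y$ turns $\min\{w(y),e^{-ns}w(T_{a,s}y)\}\,dy$ into the same expression with $(y',-s)$ in place of $(y,s)$. Thus both kernels are reversible with respect to $\pi$. In particular, $\mu P_C$ has the bounded density $P_C\rho$.

**Lemma 2.6.** *Let $\Delta=H(\mu)-H(\mu P_C)$. Then $\Delta\ge0$ and*

$$\iint|\rho(x)-\rho(y)|\,\pi(dx)Q_C(x,dy)\le\sqrt{8\Delta}.$$

Proof. Put $\rho'=P_C\rho$ and $\Pi(dx,dy)=\pi(dx)P_C(x,dy)$. Both $\rho(x)$ and $\rho'(y)$ are probability densities with respect to $\Pi$. By reversibility, $\int\rho(x)\log(\rho(x)/\rho'(y))\,d\Pi=\Delta$. Theorem 2.2 gives $\Delta\ge0$ and

$$\frac12\int|\rho-\rho'|\,d\pi+\frac12\iint|\rho(x)-\rho'(y)|\,\pi(dx)Q_C(x,dy)\le\sqrt{2\Delta}.$$

Since $\pi Q_C=\pi$, the assertion follows from the triangle inequality. ∎

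For a compact convex set $W\subseteq S$ and a homothety $A:W\to W$, write

$$d(A)=\int_W|\rho(Ay)-\rho(y)|\,\pi(dy).$$

**Lemma 2.7.** *Let $\log w$ be $\beta$-Lipschitz on $W$, where $\beta\ge0$. Let $\sigma=1/(n+2\beta)$ and $\Delta=H(\mu)-H(\mu P_C)$. Suppose that $v\in W$, $\theta\in(0,1]$, and that both $b$ and $b+\theta(v-b)$ belong to $\operatorname{conv}(C\cap W)$. Then*

$$d(T_{v,s})\le c_1|C|\sqrt\Delta\qquad\text{for }0\le s\le\theta\sigma/4.$$

Proof. Let $A'=T_{u,s}$ with $u\in W$ and $0\le s\le\sigma$. Then

$$e^{-ns}w(A'y)\ge e^{-(n+2\beta)s}w(y)\ge w(y)/e\qquad\text{for }y\in W. \tag{3}$$

A change of variables therefore gives, for every homothety $A:W\to W$,

$$|d(AA')-d(A')|\le\int_W|\rho(AA'y)-\rho(A'y)|\,\pi(dy)\le e\,d(A). \tag{4}$$

1° By (3), a proposal $T_{a,s}$ with $a\in C\cap W$ and $s\in[0,\sigma]$, made at a point of $W$, is accepted with probability at least $1/e$. Lemma 2.6 yields

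$$\sum_{a\in C\cap W}\frac1\sigma\int_0^\sigma d(T_{a,t})\,dt\le2e|C|\sqrt{8\Delta}.$$

For $s,t\in[0,\sigma/2]$, (4) gives $d(T_{a,s})\le d(T_{a,s+t})+e\,d(T_{a,t})$. Averaging over $t$, we obtain

$$\sum_{a\in C\cap W}\ \sup_{0\le s\le\sigma/2}d(T_{a,s})\le c_2|C|\sqrt\Delta.$$

2° Let $u\in\operatorname{conv}(C\cap W)$ and $0\le s\le\sigma/2$. Factor $T_{u,s}$ as in Lemma 2.3(ii), using each centre in $C\cap W$ once. By Lemma 2.3(i), every partial product is a homothety with centre in $W$ and parameter at most $s$. Repeated use of (4) gives

$$d(T_{u,s})\le ec_2|C|\sqrt\Delta. \tag{5}$$

3° Let $0\le s\le\theta\sigma/4$. By Lemma 2.3(i), $T_{b,\sigma/4}T_{v,s}=T_{u,\sigma/4+s}$ for some $u$ between $b$ and $b+\theta(v-b)$. By (4),

$$d(T_{v,s})\le d(T_{u,\sigma/4+s})+e\,d(T_{b,\sigma/4}),$$

and (5) applies to both terms. ∎

## 3. The main results

We first treat arbitrary Lipschitz functions and arbitrary sets $V$.

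**Theorem 3.1.** *There is a method which, given $n$, $r$, an integer $N\ge1$, numbers $\varepsilon,\delta,\alpha\in(0,1)$ and access to a 1-Lipschitz function $f:\Omega\to\mathbb R$, returns a point $X\in\Omega$ at a cost polynomial in*

$$n,\quad N,\quad 1/r,\quad 1/\varepsilon,\quad 1/\delta,\quad 1/\alpha,$$

*and has the following property. For any $V$ with $N(V,\varepsilon/4)\le N$ and any $M\subseteq\Omega$ such that* (1) *holds at every $y\in\Omega\setminus M$,*

$$\mathbb P(\operatorname{dist}(X,M)\le\delta)\ge1-\alpha.$$

*The method does not depend on $V$ or $M$.*

Proof. Put

$$\Gamma=\frac{2N}\alpha,\qquad\beta=\frac4\varepsilon\max\Big\{n,\frac{\log\Gamma}\delta\Big\},\qquad s=\frac{2\log\Gamma}{\beta\varepsilon}.$$

Then

$$s\le\delta/2,\qquad e^{ns}\le\Gamma^{1/2},\qquad e^{\beta\varepsilon s}=\Gamma^2. \tag{6}$$

Take $S=W=\Omega$, let $w$ be proportional to $e^{\beta f}$ on $\Omega$, and let $\sigma=1/(n+2\beta)$. Let $C$ consist of the $2n$ points at distance $r$ from the origin on the coordinate axes. Let $\mu_0$ be uniform on $rB$, and let $\mu_k=\mu_0P_C^k$. The method chooses $k\in\{0,\dots,L-1\}$ uniformly and returns the position of the walk after $k$ steps. The number $L$ will be fixed at the end.

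The numbers $\Delta_k=H(\mu_k)-H(\mu_{k+1})$ satisfy

$$\sum_k\Delta_k\le H(\mu_0)\le2\beta+n\log(1/r). \tag{7}$$

Fix $k$ and write $\mu_k=\rho\pi$. Since $\operatorname{conv}C\supseteq(r/\sqrt n)B$, Lemma 2.7 applies with $b=0$ and $\theta=r/\sqrt n$. With $\tau=\theta\sigma/4$ it gives

$$d(T_{u,t})\le\eta_k:=2c_1n\sqrt{\Delta_k}\qquad\text{for all }u\in\Omega,\ 0\le t\le\tau. \tag{8}$$

1° Let $\mathcal A$ be the set of maps $Ay=(1-t)y+q$ with $0\le t\le1-e^{-s}$ and $q\in t\Omega$. It is a convex set of maps of $\Omega$ into itself, and $|q|\le t\le1/2$ for each of them. Put $\zeta=r\tau/8$. Call $A,A'\in\mathcal A$ *close* if their parameters satisfy $|t-t'|\le\zeta$ and $|q-q'|\le\zeta$. We claim that for close maps

$$\int_\Omega|\rho(Ay)-\rho(A'y)|\min\{w(Ay),w(A'y)\}\,dy\le2\Gamma^{1/2}\eta_k. \tag{9}$$

Assume $t\le t'$. Then $A'A^{-1}x=\lambda x+h$, where $\lambda=(1-t')/(1-t)\in[1-2\zeta,1]$ and $|h|=|q'-\lambda q|\le2\zeta$. Put $U'=T_{0,\tau/2}$ and $U=U'A'A^{-1}$. Since $1-e^{-\tau/2}\ge\tau/4\ge2\zeta$, the homothety $U$ has ratio in $[e^{-\tau},e^{-\tau/2}]$, and its centre has norm at most $8\zeta/\tau=r$. Thus (8) applies to $U$ and $U'$. As $UA=U'A'$, we have

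$$|\rho(Ay)-\rho(A'y)|\le|\rho(UAy)-\rho(Ay)|+|\rho(U'A'y)-\rho(A'y)|.$$

After changes of variables, the integral in (9) is at most $e^{ns}(d(U)+d(U'))$. This proves the claim.

2° Let $V_0\subseteq V$ be an $\varepsilon/4$-net of $V$ with at most $N$ points. Put $m=\lceil8/\varepsilon\rceil$ and $p=\lceil1/\zeta\rceil$. For $0\le l<m$ and $u,u'\in V_0$, divide the segment in $\mathcal A$ from $T_{u,ls/m}$ to $T_{u',(l+1)s/m}$ into $p$ equal parts. The endpoints of each part are close. Let $\mathcal E$ be the set of all these pairs of endpoints, so that $|\mathcal E|\le mpN^2$.

Consider $y\in E:=\{y\in\Omega:\operatorname{dist}(y,M)>\delta\}$. By (6), all points $T_{v,t}y$ with $v\in V$ and $0\le t\le s$ lie outside $M$. Applying Lemma 2.4 $m$ times, together with Lemma 2.3(i), we find points $y_l=T_{v_l,ls/m}y$, where $v_l\in V$ and $0\le l\le m$, such that

$$f(y_l)\ge f(y)+\varepsilon ls/m,\qquad|y_{l+1}-y_l|\le2s/m\le\varepsilon s/4.$$

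Let $u_l\in V_0$ be nearest to $v_l$, and put $A_l=T_{u_l,ls/m}$. Then $|A_ly-y_l|\le\varepsilon s/4$. Hence $|Ay-y_l|\le\varepsilon s/2$ for every $A$ on the segment $[A_l,A_{l+1}]$. It follows that $f(Ay)\ge f(y)-\varepsilon s/2$ for all these $A$, and that $f(A_my)\ge f(y)+3\varepsilon s/4$. By (6),

$$w(y)\le\Gamma w(Ay),\qquad w(y)\le\Gamma^{-3/2}w(A_my). \tag{10}$$

3° The polygon $A_0,\dots,A_m$ starts at the identity and is made up of distinct pairs from $\mathcal E$. Apply the triangle inequality along it, use (10), and then add the remaining nonnegative terms. For every $y\in E$ this gives

$$\begin{aligned}\rho(y)w(y)\le{}&\Gamma^{-3/2}\sum_{u\in V_0}\rho(T_{u,s}y)\,w(T_{u,s}y)\\&+\Gamma\sum_{(A,A')\in\mathcal E}|\rho(Ay)-\rho(A'y)|\min\{w(Ay),w(A'y)\}.\end{aligned}$$

The index sets on the right do not depend on $y$. Each term of the first sum has integral at most $e^{ns}\le\Gamma^{1/2}$. Integrating and using (9), we get

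$$\mu_k(E)\le N/\Gamma+2mpN^2\Gamma^{3/2}\eta_k.$$

Now average over $k$. By (7) and the Cauchy–Schwarz inequality,

$$\mathbb P(X\in E)\le\frac\alpha2+4c_1nmpN^2\Gamma^{3/2}\sqrt{\frac{2\beta+n\log(1/r)}L}.$$

The right side is at most $\alpha$ for some $L$ polynomial in the stated parameters. ∎

**Corollary 3.2.** *Let $f$ be 1-Lipschitz and satisfy* (2) *for some $V$ with $N(V,\varepsilon/4)\le N$. At a cost polynomial in $n$, $N$, $1/r$ and $1/\varepsilon$ one can find $X$ such that $f(X)\ge\max_\Omega f-2\varepsilon$ with probability at least $3/4$. If $f=\varphi\circ g$ with $\varphi$ uniformly monotone, such an $X$ is a global weak P-maximum of $g$ up to $2\varepsilon$.*

Proof. Apply Theorem 3.1 with $M=\{f\ge\max f-\varepsilon\}$, $\delta=\varepsilon$ and $\alpha=1/4$. ∎

**Remark 3.3.** If $\dim V\le k$, comparison of volumes gives $N(V,\varepsilon/4)\le(1+8/\varepsilon)^k$. So for fixed $k$ the cost is polynomial in $n$, $1/r$ and $1/\varepsilon$. If $V$ is a polytope with $m$ vertices, Maurey's argument shows that the averages of $\lceil16/\varepsilon^2\rceil$ vertices form an $\varepsilon/4$-net. So for fixed $\varepsilon$ the cost is polynomial in $n$, $1/r$ and $m$.

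To obtain logarithmic dependence on the accuracy, we let the walk choose its own centres. The next proposition assumes no convexity of $S$, and its conclusion holds for every compact convex subset of $S$, however thin. In the proof, a simplex of maximal volume serves as a barycentric spanner (see [2]), and the symmetry argument is that of [8].

**Proposition 3.4.** *Let $S\subseteq B$ be a compact set, given by a membership test and a ball of radius $\delta$ contained in it, and let $\eta\in(0,1)$. At a cost polynomial in $n$, $1/\eta$ and $\log(1/\delta)$ one can draw a point $X\in S$ such that, for every compact convex $W\subseteq S$ and every $v\in W$,*

$$\mathbb P(X\in W)\le e\,\mathbb P(X\in T_{v,1/n}W)+\eta. \tag{11}$$

Proof. Let $\pi$ be uniform on $S$, and take $\beta=0$, $\sigma=1/n$ and $q=\lceil8(n+1)/\eta\rceil$. Let $\mu_0$ be uniform on the given ball. For $k=0,\dots,L-1$, let $C_k$ consist of $q$ independent samples from $\mu_k$, and put $\mu_{k+1}=\mu_kP_{C_k}$.

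Thus $\mu_k$ is determined by $C_0,\dots,C_{k-1}$. A sample from it is obtained by starting afresh from $\mu_0$ and applying the stored kernels $P_{C_0},\dots,P_{C_{k-1}}$. The method returns a fresh sample $X$ from $\mu_k$, for a uniformly chosen $k<L$. It makes at most $(q+1)L^2$ membership tests. All the kernels are reversible with respect to $\pi$. Hence, for every realization, the numbers $\Delta_k=H(\mu_k)-H(\mu_{k+1})$ are nonnegative and

$$\sum_k\Delta_k\le H(\mu_0)\le n\log(1/\delta). \tag{12}$$

1° Fix $W$, $v$ and $k$. The measure $\mu_k$ is absolutely continuous, so its samples are almost surely in general position. If $|C_k\cap W|\le n$, put $G_k=\emptyset$. Otherwise let $\Sigma$ be a simplex of maximal volume with vertices in $C_k\cap W$, ties being broken lexicographically. Let $\lambda_0,\dots,\lambda_n$ be its barycentric coordinates, and put

$$G_k=\{y:|\lambda_i(y)|\le1\text{ for all }i\}.$$

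These objects are used only in the analysis. We show that

$$\mathbb E\,\mu_k(W\setminus G_k)\le\frac{n+1}{q+1}. \tag{13}$$

Given $\mu_k$, take $q+1$ independent samples from it. Call one of them *exceptional* if it lies in $W$ but outside the set $G_k$ built from the other $q$. If at most $n+1$ samples lie in $W$, then at most $n+1$ are exceptional. Suppose more of them lie in $W$. Replacing the $i$th vertex of a simplex by $y$ multiplies its volume by $|\lambda_i(y)|$. Hence an exceptional sample is a vertex of every largest simplex formed from the samples in $W$. Again there are at most $n+1$ exceptional samples, and (13) follows by symmetry.

2° Suppose $G_k\neq\emptyset$, and let $b$ be the barycentre of $\Sigma$. If $\max_i|\lambda_i(v)|\le6n$, put $u=v$. Otherwise choose $u\in[b,v]$ with $\max_i|\lambda_i(u)|=6n$. In both cases $u\in W$. For $\theta=1/(1+6n(n+1))$ we have

$$\lambda_i(b+\theta(u-b))\ge\frac{1-\theta}{n+1}-6n\theta=0,$$

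so $b+\theta(u-b)\in\Sigma$. Write $A=T_{u,1/n}$ as the $m$th power of $T_{u,1/(nm)}$, where $m=\lceil4/\theta\rceil$. Lemma 2.7 and (4), applied to $\mu_k=\rho\pi$, give

$$d(A)\le c_3n^2q\sqrt{\Delta_k}.$$

Since $\pi$ is uniform and $A$ has Jacobian $1/e$,

$$\mu_k(W\cap G_k)\le\int_{W\cap G_k}\rho(Ay)\,\pi(dy)+d(A)=e\,\mu_k(A(W\cap G_k))+d(A).$$

If $u=v$, then $A(W\cap G_k)\subseteq T_{v,1/n}W$. If $u\neq v$, take $i$ with $|\lambda_i(u)|=6n$. As $1-e^{-1/n}\ge1/(2n)$, every $y\in G_k$ satisfies $|\lambda_i(Ay)|\ge3-1>1$. So in this case $A(W\cap G_k)\subseteq W\setminus G_k$. In both cases

$$\mu_k(W)\le e\,\mu_k(T_{v,1/n}W)+(1+e)\,\mu_k(W\setminus G_k)+c_3n^2q\sqrt{\Delta_k},$$

and this is trivially true when $G_k=\emptyset$.

3° Take expectations and average over $k$. By (12) and (13),

$$\mathbb P(X\in W)\le e\,\mathbb P(X\in T_{v,1/n}W)+\frac\eta2+c_3n^2q\sqrt{\frac{n\log(1/\delta)}L}.$$

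A polynomially large $L$, independent of $W$ and $v$, gives (11). ∎

Now let $f=\max_{j\le N}f_j$, where the $f_j$ are continuous and concave on $\Omega$. Let $v_j$ be a maximizer of $f_j$, and put $m_j=f_j(v_j)$. Call $j$ *active* at $y$ if $f_j(y)=f(y)$. In that case $D^+f(y;v_j-y)\ge m_j-f(y)$. Therefore (1) holds, with $V=\operatorname{conv}\{v_1,\dots,v_N\}$, outside the set

$$M_\varepsilon=\{y\in\Omega:f_j(y)\ge m_j-\varepsilon\text{ for every }j\text{ active at }y\}.$$

**Theorem 3.5.** *Let $f_1,\dots,f_N:\Omega\to[0,1]$ be continuous and concave, and let $\varepsilon,\alpha\in(0,1)$. There is a method which, given $n,r,N,\varepsilon,\alpha$ and access only to $\Omega$ and to the values of $f=\max_jf_j$, returns a point $X$ with*

$$\mathbb P(X\in M_\varepsilon)\ge1-\alpha$$

*at a cost polynomial in $n$, $N$, $1/\alpha$ and $\log(1/(r\varepsilon))$.*

Proof. We sample from successive level sets, as in [5]. Put

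$$\gamma=\frac\varepsilon{4n},\qquad\eta=\frac\alpha{2N},\qquad R=1+2n\log\frac2\varepsilon,\qquad J=\Big\lceil\frac{2eNR}\alpha\Big\rceil,$$

and let $y_0=0$. In round $i=0,\dots,J-1$ let

$$S_i=\{x\in\Omega:f(x)\ge f(y_i)-\gamma\}.$$

A function active at $y_i$ is concave and has values in $[0,1]$, so $S_i$ contains the ball $(1-\gamma)y_i+\gamma rB$. Draw $X_i\in S_i$ by Proposition 3.4. Let $y_{i+1}$ be whichever of $y_i$ and $X_i$ has the larger value of $f$. Finally, return $X=X_i$ for a uniformly chosen $i<J$. The cost is as stated.

Call $j$ *open* in round $i$ if $m_j-f(y_i)\ge\varepsilon/2$. For such $j$ the set

$$W_{ij}=\{x\in\Omega:f_j(x)\ge f(y_i)-\gamma\}$$

is a compact convex subset of $S_i$ containing $v_j$. If $X_i\notin M_\varepsilon$, then some $j$ active at $X_i$ satisfies

$$m_j>f(X_i)+\varepsilon\ge f(y_i)+\varepsilon/2.$$

This $j$ is open, and $X_i\in W_{ij}$.

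Say that round $i$ *advances* $j$ if $j$ is open and $X_i\in T_{v_j,1/n}W_{ij}$. In such a round, concavity gives

$$m_j-f(y_{i+1})\le m_j-f_j(X_i)\le e^{-1/n}(m_j-f(y_i)+\gamma)\le e^{-1/(2n)}(m_j-f(y_i)),$$

because $\gamma\le(m_j-f(y_i))/(2n)$. The difference $m_j-f(y_i)$ is initially at most $1$ and never increases. It is at least $\varepsilon/2$ while $j$ is open. Hence at most $R$ rounds advance any given $j$.

The open indices and the sets $W_{ij}$ are determined before round $i$. Applying (11) conditionally on the earlier rounds, we obtain

$$\mathbb P(X\notin M_\varepsilon)\le\frac1J\sum_{i<J}\sum_{j\le N}\big(e\,\mathbb P(\text{round }i\text{ advances }j)+\eta\big)\le\frac{eNR}J+N\eta\le\alpha.\qquad∎$$

Recall that $g$ is *$K$-concave* if $g(tx+(1-t)y)-tg(x)-(1-t)g(y)\in K$ for all $x,y\in\Omega$ and $t\in[0,1]$.

**Corollary 3.6.** *Let $g:\Omega\to Z$ be continuous and $K$-concave. Let $\varphi=\max_{j\le N}\varphi_j$, where the $\varphi_j$ are continuous, concave and uniformly monotone, and $0\le\varphi_j\circ g\le1$. From the values of $\varphi\circ g$ alone, a global weak P-maximum of $g$ up to $\varepsilon$ can be found with probability at least $3/4$, at a cost polynomial in $n$, $N$ and $\log(1/(r\varepsilon))$.*

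Proof. The functions $f_j=\varphi_j\circ g$ are continuous and concave, and every point of $M_\varepsilon$ is an $\varepsilon$-maximum of at least one of them. ∎

We finish with two examples which mark the limits of these results. In both, $\Omega=B$, the vector $z$ is uniform on the unit sphere, and the output of a method is counted among its $L$ evaluation points. We use the estimate $\mathbb P(\langle y,z\rangle>a|y|)\le e^{-na^2/2}$, valid for fixed $y$ and $0<a<1$ (see [4, Lemma 2.2]).

**Example 3.7.** This is a variant of the hidden channel of [12]. Let $V=B$ and $f=\max\{f_1,f_2\}$, where

$$f_1(y)=-|y|/4,\qquad f_2(y)=\max_{0\le s\le1/2}(s/4-|y-sz|).$$

Then $f$ is 1-Lipschitz and $\max f=f(z/2)=1/8$. We verify (2), which is trivial at $z/2$. Let $y\ne z/2$.

1° If $f(y)>f_2(y)$, then $y\neq0$, and $v=-y/|y|$ gives a derivative at least $(1+|y|)/4$.

2° If $f(y)=s/4-|y-sz|$ with $y\neq sz$, then $v=(sz-y)/|sz-y|$ gives a derivative at least $1-\langle v,y\rangle\ge1/2+|y-sz|$.

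3° If $y=sz$ and $f(y)=s/4$, then $s<1/2$, and $v=z$ gives a derivative at least $(1-s)/4$.

Each of these numbers is at least $1/8-f(y)$.

If $\langle y,z\rangle\le|y|/2$, then $|y-sz|\ge(|y|+s)/2$ for all $s\ge0$, so $f(y)=f_1(y)$. Comparing a run on $f$ with a run on $f_1$, we see that a method finds a positive value with probability at most $Le^{-n/8}$. For $\varepsilon=1/20$ we have $N(V,\varepsilon/4)\le161^n$. So the conclusion of Corollary 3.2 requires $L\ge\frac34N(V,\varepsilon/4)^{1/41}$, although here $V$ is known.

Both $f_1$ and $f_2$ are concave. After rescaling, the example also shows that Theorem 3.5 cannot be strengthened to find the largest of the numbers $m_j$, even for $N=2$.

**Example 3.8.** Let $n\ge2$, $p=n^{1/3}$ and $\omega=1/(6p)$. On $[-\omega,\omega]$ put

$$\lambda(s)=\frac12+\frac s{4\omega},\qquad a(s)=\lambda(s)^{-1/p}.$$

Extend $a$ continuously to $[-1,1]$ so that $a(s)/(1-s)$ is constant on each of the two remaining intervals. Since $\lambda'/\lambda\ge2p$, the function $a(s)/(1-s)$ is nonincreasing.

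Fix $\gamma>0$. Let $\xi_+$ and $\xi_-$ be independent continuous random functions on the unit sphere, whose values at points with mutual distances at least $\gamma$ are independent standard exponential variables. For each of them one may take half the sum of squares of two independent smooth Gaussian fields with unit variance and covariance vanishing at distances at least $\gamma$. Define

$$h_\pm(y)=a(\pm\langle y,z\rangle)\min\Big\{2,\ \xi_\pm\Big(\frac{y\mp z}{|y\mp z|}\Big)^{1/p}\Big\},\qquad h_\pm(\pm z)=0,$$

and $f=-\min\{h_+,h_-\}$. Then $f$ is continuous, $-16\le f\le0$, and $\max f=0$. Moreover,

$$h_\pm(y+t(\pm z-y))\le(1-t)h_\pm(y)\qquad\text{for }t\in[0,1].$$

Hence (2) holds for the segment $V=[-z,z]$.

Consider a method whose evaluation points are distinct. Call a run *regular* as long as these points satisfy $|\langle y,z\rangle|\le\omega$ and their directions, seen from $z$ and from $-z$, are $\gamma$-separated. Disregard for a moment the truncation at $2$. Since $\lambda(s)+\lambda(-s)=1$, the numbers $(-f(y))^p$ in a regular run are independent standard exponential variables, whatever $z$ is. Up to its first irregular point, the run can therefore be coupled with one whose answers have this law and are independent of $z$.

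In the latter run, some point leaves the slab $|\langle y,z\rangle|\le\omega$ with probability at most $2Le^{-p/72}$. Almost surely no two points are collinear with $z$ or $-z$, so the probability that separation fails tends to $0$ with $\gamma$. The truncation affects the regular part of a run with probability at most $2Le^{-2^p}$. Thus the method finds a value $f\ge-1/2$ with probability at most

$$L\big(2^{-p}+2e^{-p/72}+2e^{-2^p}\big)+o(1)\qquad\text{as }\gamma\to0.$$

Without a bound on the Lipschitz constant, a segment $V$ may therefore require a number of evaluations exponential in $n^{1/3}$.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[2] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci. 74 (2008), 97–114.

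[3] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and M. Zhang, *Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo*, Proc. Conference on Learning Theory, 2022.

[4] K. Ball, *An elementary introduction to modern convex geometry*, in: Flavors of Geometry, Cambridge Univ. Press, 1997, 1–58.

[5] D. Bertsimas and S. Vempala, *Solving convex programs by random walks*, J. ACM 51 (2004), 540–556.

[6] F. H. Clarke and Yu. S. Ledyaev, *Mean value inequalities in Hilbert space*, Trans. Amer. Math. Soc. 344 (1994), 307–324.

[7] A. Drwalewska and L. Gajek, *On localizing global Pareto solutions in a given convex set*, Appl. Math. (Warsaw) 26 (1999), 383–394.

[8] B. Gärtner and E. Welzl, *A simple sampling lemma: analysis and applications in geometric optimization*, Discrete Comput. Geom. 25 (2001), 569–590.

[9] J. Goodman and J. Weare, *Ensemble samplers with affine invariance*, Commun. Appl. Math. Comput. Sci. 5 (2010), 65–80.

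[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[11] O. Hinder, A. Sidford and N. S. Sohoni, *Near-optimal methods for minimizing star-convex functions and beyond*, arXiv:1906.11985.

[12] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, arXiv:2104.06763.

[13] J. C. H. Lee and P. Valiant, *Optimizing star-convex functions*, arXiv:1511.04466.

[14] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, *Locally stationary distributions: a framework for analyzing slow-mixing Markov chains*, Proc. IEEE Symposium on Foundations of Computer Science, 2024.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
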